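# Instance-based noise mechanisms in polynomial time: how many sensitivity levels can computation buy?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Largest Local Sensitivities mechanism of Canard, Olivier and Quertier calibrates noise to the levels of local sensitivity, and so avoids computing smooth sensitivity. We determine how far its trade-off between time and accuracy can be improved for well-ordered queries, when neighbors differ by the addition or removal of a record.

Fix $\epsilon\le1$ and local sensitivities $L_1<\dots<L_r$. We study the error achieved with probability $2/3$ on datasets of length $N$ lying deep inside the lowest level. Put
$$E(a)=\frac1\epsilon\max\Big(L_1,\ \max_{j}L_j\,e^{-\epsilon(j-1+a)}\Big).$$
We give an $\epsilon$-differentially private mechanism with error $O(E(s/2))$ that uses $O(N^{2s})$ evaluations of the query and its local sensitivity. Conversely, assume the randomized Exponential Time Hypothesis. For every sequence $(L_j)$ we construct a query, with value and local sensitivity computable in polynomial time, on which no $(\epsilon,\delta)$-differentially private mechanism running in time $O(N^c)$ guarantees error $E(Cc)/20$. Here $C$ is a constant, and we require $\delta\le\frac{\epsilon}{20}e^{-\epsilon(r+Cc)}$.

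In this worst-case sense, each level discounts the noise by exactly $e^{\epsilon}$, and time $N^c$ is worth $\Theta(c)$ additional levels for large $c$.

## 1 Introduction

### 1.1 Context and related work

Differential privacy [7] can be obtained by adding noise proportional to global sensitivity. Smooth sensitivity [18] often allows much less noise, but it can be NP-hard to compute [14, 18].

Canard, Olivier and Quertier [4] proposed a cheaper calibration, the Largest Local Sensitivities mechanism (LLS). It groups datasets into *levels* of equal local sensitivity, and it uses only the values of these levels and their adjacencies. On a *well-ordered* database, where neighbors lie in equal or consecutive levels, its noise decreases by a factor $1+\epsilon/(2\ln(1/\delta))$ per level. Their examples and experiments show an accuracy close to that of smooth sensitivity.

Grouping by levels discards information. A dataset next to a higher level is treated like one that is very far from every higher level, whereas smooth sensitivity distinguishes them. We ask how much of this information a polynomial-time mechanism can recover.

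The closest earlier work treats the query as a black box. Linder, Raskhodnikova, Smith and Steinke [16], improving on Kohli and Laskowski [15], release any query accurately wherever it is well behaved under deletions. One of their mechanisms uses $|x|^{O(\log(1/\delta)/\epsilon)}$ evaluations, and they prove matching oracle lower bounds (see also [19]). Those bounds do not apply to a mechanism designed for one known query, and the model provides no sensitivity levels.

The NP-hardness results of [6, 14, 18] concern the computation of particular quantities, which a mechanism may avoid. Hardness for all efficient private mechanisms is known for high-dimensional tasks, under cryptographic or average-case assumptions [9, 20]. The instance-wise lower bounds of [2] do not take running time into account.

### 1.2 Details on our contributions

- **A lower bound for all polynomial-time mechanisms (Theorem 7).** Under the randomized Exponential Time Hypothesis, and for sufficiently small constant $\delta$, time $N^c$ gains at most $O(c)$ levels. The query is fixed and real-valued, and its exact local sensitivity is easy to compute. Any sequence of sensitivities can be prescribed. The hard datasets are at polynomial distance from every higher level.
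- **A matching mechanism (Theorem 4).** For every well-ordered query, examining $2s$ deletions gains $s/2$ levels deep inside the lowest level, up to a constant factor in the error. This gain adds to the $r-1$ existing levels, all discounted at the full rate $\epsilon$. The exponent of the running time depends neither on $r$ nor on the privacy parameters.

Several ingredients come from earlier work. The mechanism uses stable subsets and their intersections, as in [15, 16], and a limiting case of the PolyPlace noise of Hladík and Tětek [11]. The lower bound combines a packing argument [10] with the indistinguishable-instances strategy of [16]. Its reduction draws on secret sharing along formulas [3], reductions from constraint problems to codes [1], multiplication of polynomial shares [5, 8], and hashing as a source of gaps [13, 17].

### 1.3 Organization of the paper

Section 2 fixes the model. Section 3 describes the mechanism, and Section 4 constructs the hard query. Section 5 compares the bounds with earlier mechanisms, and Section 6 concludes. All proofs are in the Appendix.

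## 2 Preliminaries

### 2.1 Privacy model

A record is a binary string and a dataset is any finite set of records. We write $N=N(x)$ for the bit length of a dataset $x$ and $\operatorname{dist}(x,x')=|x\triangle x'|$. We write $x\sim x'$ when this distance is 1. Throughout, $0<\epsilon\le1$.

A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if
$$\mathbb P(\mathcal A(x)\in W)\le e^\epsilon\,\mathbb P(\mathcal A(x')\in W)+\delta$$
for all $x\sim x'$ and all events $W$. It is $\epsilon$-differentially private if this holds with $\delta=0$. Iterating the inequality gives, for $\operatorname{dist}(x,x')\le k$,
$$\mathbb P(\mathcal A(x)\in W)\le e^{\epsilon k}\big(\mathbb P(\mathcal A(x')\in W)+\delta/\epsilon\big).\tag{1}$$

For a real-valued query $f$, the error $\operatorname{err}_{\mathcal A}(x)$ is the least $\eta$ such that $\mathbb P(|\mathcal A(x)-f(x)|\le\eta)\ge2/3$.

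### 2.2 Sensitivity levels

The local sensitivity of $f$ is $LS(x)=\sup_{x'\sim x}|f(x)-f(x')|$.

**Definition 1 (Well-ordered query)** A *profile* is a sequence of rationals $0\le L_1<\dots<L_r$ with $r\ge2$. A query is *well-ordered* with this profile if $LS$ takes exactly these values and the levels of neighbors differ by at most 1. The level of $x$ is the index $j$ such that $LS(x)=L_j$.

The definition in [4] also requires $L_{j+1}/L_j\ge1+\epsilon/(2\ln(1/\delta))$. Our results hold with or without this restriction. We put $L_j=L_r$ for $j>r$, and
$$\widehat S=\max_{j}L_je^{-\epsilon(j-1)},\qquad E(a)=\frac1\epsilon\max\big(L_1,\ e^{-\epsilon a}\widehat S\big).$$
Thus $E(a)$ treats every higher level as if it were $a$ steps further away.

**Definition 2 (Flat dataset)** A dataset is *$\rho$-flat* if every dataset within distance $\rho$ of it has level 1.

The $\beta$-smooth sensitivity $\sup_y LS(y)e^{-\beta\operatorname{dist}(x,y)}$ of a $\rho$-flat dataset $x$ is at most $\max(L_1,L_re^{-\beta\rho})$.

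### 2.3 Running time

The profile, the privacy parameters and the parameters $s,c$ are fixed while $N$ grows. Multiplicative constants in running times may depend on them.

In the lower bound, a mechanism is a randomized Turing machine. It *runs in time* $O(N^c)$ if, on every input, it halts within this time with probability at least $0.99$. This includes expected time $O(N^c)$. In the upper bound, real arithmetic and one draw from a fixed density have unit cost.

**Hypothesis 3 (Randomized Exponential Time Hypothesis)** There is $\zeta>0$ such that no bounded-error randomized algorithm decides 3-SAT on $M$ clauses in time $O(2^{\zeta M})$.

By the sparsification lemma [12], this is equivalent to the usual formulation in terms of variables.

## 3 Design of a mechanism that gains levels

Fix a well-ordered query $f$ and an integer $s\ge0$. We replace $f$ by a query $\tilde f$ whose lowest level has been split into $s+1$ levels. Insertions cannot be enumerated, so $\tilde f(z)$ is computed from subsets of $z$.

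Write $(a)^+=\max(a,0)$. For $j\ge0$, let $Y_j(z)$ be the family of sets $y\subseteq z$ such that

1. $|z\setminus y|\le\min(j,s)$, and
2. every $y'\subseteq y$ with $|y\setminus y'|\le2s-\min(j,s)$ has level at most $1+(j-s)^+$.

**Algorithm 1.** On input $z$:

1. Set $T=\max\big(L_1,(1+\epsilon s)e^{-\epsilon s}\widehat S\big)$.
2. Find the least $j$ such that $Y_j(z)\ne\emptyset$, and call it $\mu(z)$.
3. Compute
$$\tilde f(z)=\min_{j\ge0,\ y\in Y_j(z)}\Big[f(y)+\frac{4T}{\epsilon}(e^{\epsilon j}-1)\Big].$$
4. Return $\tilde f(z)+\frac{44T}{\epsilon}e^{\epsilon\mu(z)}Z$, where $Z$ has density $p(u)=\frac16\min\big(1,\frac4{(1+|u|)^2}\big)$.

**Theorem 4** *For every well-ordered query, Algorithm 1 is $\epsilon$-differentially private and has error at most $170\,E(s/2)$ on every $2s$-flat dataset. It uses $O(N^{2s})$ evaluations of $f$ and $LS$, all on subsets of its input. If each evaluation takes time $O(N^{c_0})$ with $c_0\ge1$, it runs in time $O(N^{2s+c_0})$.*

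The theorem rests on the next two statements.

**Proposition 5** *Let $\lambda_j=L_{1+(j-s)^+}$.*

1. *If $z\sim z'$ and $y\in Y_j(z)$, then some $y'\in Y_{j+1}(z')$ satisfies $|f(y)-f(y')|\le\lambda_j$.*
2. *If $y\in Y_i(z)$, $y'\in Y_j(z)$ and $i\le j$, then $|f(y)-f(y')|\le2\min(j,s)\lambda_j$.*

**Lemma 6** *Let $F$ and $S>0$ satisfy $|F(z)-F(z')|\le S(z)$ and $S(z')\le e^\epsilon S(z)$ whenever $z\sim z'$. Then $F(z)+S(z)Z/\epsilon$ is $\epsilon$-differentially private.*

The density $p$ is the limit of the PolyPlace densities of [11] as their smoothing parameter tends to $\epsilon$. Their theorem excludes this endpoint, so we include a proof.

## 4 A lower bound for polynomial-time mechanisms

**Theorem 7** *Assume Hypothesis 3. There are constants $c_0,C$ such that, for every profile and every $\epsilon\in(0,1]$, some well-ordered query $f$ with this profile has the following properties.*

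1. *Both $f$ and $LS$ are computable in time $O(N^{c_0})$.*
2. *For every $c\ge1$ there is $\gamma>0$ such that the following holds. If $0\le\delta\le\frac\epsilon{20}e^{-\epsilon(r+Cc)}$, then every $(\epsilon,\delta)$-differentially private mechanism $\mathcal A$ running in time $O(N^c)$ has*
$$\operatorname{err}_{\mathcal A}(x)>\tfrac1{20}E(Cc)$$
*on arbitrarily large datasets $x$ that are $N(x)^\gamma$-flat.*

The query does not depend on $c$, $\delta$ or $\mathcal A$.

To prove the theorem, we turn a formula into a dataset whose records share a secret, and the query returns that secret. If the formula is unsatisfiable, the dataset is flat. If it is satisfiable, deleting $k$ hidden records destroys the secret, so privacy limits the accuracy. Measuring the accuracy therefore decides satisfiability.

The difficulty is to make this argument lossless in the number of levels. A level can rise by only one per deletion, and all but $O(c+1/\epsilon)$ of the $k$ deletions must raise it.

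### 4.1 Test systems

**Definition 8** A *test system* has a set of *positions* $[k]\times[n]$ and a nonempty list of *tests*. Each test is a nonempty list of *patterns* $B=(B_1,\dots,B_k)$, where $\emptyset\ne B_j\subseteq[n]$. A set of positions *meets $B$ in block $j$* if it contains some $(j,a)$ with $a\in B_j$.

- The system is *satisfiable* if there are $a_1,\dots,a_k$ such that every test has a pattern with $a_j\in B_j$ for all $j$.
- It is *$(R,q)$-sound* if, for every set $X$ of at most $R$ positions, more than half of the tests have no pattern that $X$ meets in $q$ or more blocks.

**Proposition 9** *There is an absolute constant $C_0$ such that, for all fixed integers $t\ge1$ and $k\ge2t$, there are $\gamma'\in(0,1)$ and an algorithm with the following properties. Given a 3-CNF formula with sufficiently many clauses $M$, it chooses $n\in[2^{M/t},2^{C_0M/t}]$ and runs in time $O(n^2)$. It either correctly declares the formula unsatisfiable, or outputs a test system on $[k]\times[n]$. This system is satisfiable if the formula is, and $(n^{\gamma'},2t-1)$-sound otherwise.*

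Neither $C_0$ nor the threshold $2t-1$ depends on $k$. This is why the loss in Theorem 7 is an additive $O(c)$ levels.

### 4.2 Sharing a secret with a computable margin

A *header* $H$ is an explicit description of a test system and a modulus $Q$. A *share record* consists of a header, one of its positions, and a table with one entry in $\mathbb Z_Q$ for each pair $(\theta,B)$, where $\theta$ is a test and $B$ is a pattern of $\theta$.

Let $w$ be a set of share records and fix $H$. A position is *filled* if $w$ has exactly one record with header $H$ at that position. The *$j$-th reading* of $(\theta,B)$ is the sum of the $(\theta,B)$-entries at the positions $(j,a)$, $a\in B_j$. It is defined only if all these positions are filled.

The *lead* of a value in a list is the number of items equal to it minus the number of other items. For an integer $D\ge1$ and $\sigma\in\mathbb Z_Q$, we say that $w$ *supports $(H,\sigma)$ with margin $D$* if both of the following hold.

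- $H$ has lead at least $D$ among the headers of the records of $w$.
- For more than half of the tests $\theta$, there are values $(\sigma_B)_{B\in\theta}$ with sum $\sigma$ such that each $\sigma_B$ has lead at least $D$ among the defined readings of $(\theta,B)$.

Let $d(w)$ be the largest margin with which $w$ supports some pair, or 0 if it supports none.

A *sharing of $\sigma$* is a set of $kn$ records with header $H$, one per position, such that the $k$ readings of each $(\theta,B)$ agree and these common values sum to $\sigma$ within each test. It supports $(H,\sigma)$ with margin $k$.

**Lemma 10**

1. *The function $d$ changes by at most 1 between neighbors. If $w,w'$ are equal or neighbors and each supports a pair, then the two pairs coincide. Both $d$ and the supported pair are computable in polynomial time.*
2. *Suppose that the system is $(R,q)$-sound, with $R\le n$, $n\ge2$ and $k>2q$. Then $d(w)\ge k-2q$ for every $w$ within distance $R$ of a sharing.*
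3. *Suppose that the system is satisfiable. Then there are $k$ positions whose deletion from a uniformly random sharing of $\sigma$ leaves a dataset with a distribution independent of $\sigma$.*

### 4.3 A query with prescribed local sensitivities

Choose $h\in\{0,\dots,r-1\}$ with $\widehat S=L_{h+1}e^{-\epsilon h}$, and put
$$L=L_{h+1}>0,\qquad g=\lceil1/\epsilon\rceil,\qquad K=h+g+2.$$

The margin would be enough to bound local sensitivities from above. To give them exactly the prescribed values, we divide the binary strings into four efficiently recognizable types:

- share records;
- *pointers*, each consisting of a finite set $w$ of share records written out in full, a color (red or blue), and a serial number;
- one record $*$;
- *plain* records, which are all the other strings, and are infinite in number.

Let $z^\circ$ be the set of share records of $z$, and let $\tau_w(z)$ be the number of pointers in $z$ naming $w$. The *height* of $z$ is
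$$\nu(z)=\max\Big(0,\ \max_{w:\ d(w)<K}\big[K-d(w)-\operatorname{dist}(z^\circ,w)+\tau_w(z)\big]\Big).\tag{2}$$

**Lemma 11**

1. *The height is computable in polynomial time, changes by at most 1 between neighbors, and satisfies $\nu(z)\ge(K-d(z^\circ))^+$. Equality holds if $z$ has no pointers.*
2. *If $\nu(z)\ge1$, then for each color some added pointer of that color raises $\nu$ by 1. For every $z$, some added red pointer leaves $\nu$ unchanged.*
3. *Let $x$ consist of share records, and suppose that $d(w)\ge K$ whenever $\operatorname{dist}(w,x)\le R$. Then $\nu(z)=0$ whenever $\operatorname{dist}(z,x)\le R-K$.*

If $\nu(z)<K$, then $z^\circ$ supports a unique pair $(H,\sigma)$, and we put $\omega(z)=\sigma/Q\in[0,1)$. Otherwise we put $\omega(z)=0$. Let $\chi(z)\in\{0,1\}$ be the parity of the number of red pointers, and let $\iota(z)\in\{0,1\}$ indicate whether $*\in z$. Write $\Lambda_i=L_1+\dots+L_i$, with $\Lambda_0=0$.

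The query is
$$f(z)=L_1\cdot(\text{number of plain records of }z)+f_0(z),$$
where $f_0$ is given by the following table.

| Height $\nu$ | $f_0$ | Level $\ell(\nu)$ |
|---|---|---|
| $0\le\nu\le h$ | $\Lambda_\nu+gL\omega$ | $\nu+1$ |
| $\nu=h+1$ | $\Lambda_h+gL\omega+L\chi$ | $h+1$ |
| $h+2\le\nu\le K$ | $\Lambda_h+(K-\nu)L\omega+L\iota$ | $h+1$ |
| $\nu\ge K+1$ | $\Lambda_{h+\nu-K-1}$ | $\min(r,\ h+\nu-K)$ |

As the height grows, the query climbs to level $h+1$ and then forgets the secret in $g$ steps.

**Proposition 12** *For every dataset $z$, $LS(z)=L_{\ell(\nu(z))}$. The query $f$ is well-ordered with the given profile.*

## 5 Theoretical evaluations

### 5.1 The trade-off between time and accuracy

Assume Hypothesis 3, let $c\ge2c_0+4$, and let $\delta$ be as in Theorem 7. Consider the well-ordered queries with a given profile for which $f$ and $LS$ are computable in time $O(N^{c_0})$. Take $s=\lfloor(c-c_0)/2\rfloor\ge c/4$ in Theorem 4. The best error that time $O(N^c)$ guarantees for all these queries, on large $N^\gamma$-flat datasets, then lies between
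$$\tfrac1{20}E(Cc)\qquad\text{and}\qquad170\,E(c/8).$$

### 5.2 Comparison with mechanisms from prior works

**Example 13 (Rapidly growing sensitivities)** Suppose that $L_1>0$, that $L_{j+1}\ge e^\epsilon L_j$ for all $j<r$, and that $\delta>0$. Then $\widehat S=L_re^{-\epsilon(r-1)}$. Under the assumptions of Section 5.1, the errors on large flat datasets are as follows, up to absolute constant factors.

| Mechanism | Error multiplied by $\epsilon$ |
|---|---|
| LLS [4, Proposition 12] | $L_r\big(1+\frac{\epsilon}{2\ln(1/\delta)}\big)^{-(r-1)}$ |
| Algorithm 1 with $s=0$ | $L_re^{-\epsilon(r-1)}$ |
| Best guarantee in time $O(N^c)$ | $\max\big(L_1,\ L_re^{-\epsilon(r-1+\Theta(c))}\big)$ |
| Smooth sensitivity, with unlimited time [18] | $L_1$ |

The rate of decay of LLS can therefore be raised from about $\epsilon/(2\ln(1/\delta))$ to $\epsilon$ per level, and no further in polynomial time. The gap between the last two rows grows without bound as $L_1/L_r\to0$.

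The principle of using levels alone is nevertheless close to optimal. The second row uses only $f(x)$ and the level of $x$. Time $O(N^c)$ improves its worst-case guarantee by a factor of at most $O(e^{C\epsilon c})$, whatever the profile.

**Example 14 (Two levels)** Take the profile $(0,1)$, so that $f$ is constant near every flat dataset. Fix $\rho$ and $\delta>0$. Suppose that an $(\epsilon,\delta)$-differentially private mechanism has error at most $\delta$ on all $\rho$-flat datasets and runs in time $O(N^c)$ with $c\ge1$. Since $E(Cc)/20\ge\frac\epsilon{20}e^{-\epsilon(2+Cc)}$, Theorem 7 gives, under Hypothesis 3,
$$c\ge\frac1C\Big(\frac1\epsilon\ln\frac{\epsilon}{20\delta}-2\Big).$$
For $\delta\le\epsilon^2/400$, the exponent $\Omega(\log(1/\delta)/\epsilon)$ of the oracle bound in [16] thus persists for a single explicit query whose local sensitivity is available.

## 6 Conclusion and future work

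For well-ordered queries and small $\delta$, under the randomized Exponential Time Hypothesis, the sensitivity levels determine the worst-case accuracy of polynomial-time mechanisms on flat datasets. Further computation shifts these levels by an amount proportional to the exponent of the running time.

The hard query is artificial, its records are long, and the exponent $\gamma$ is very small. The lower bound does not exclude better mechanisms for a particular graph statistic. It also remains open to find the exact constant in $\Theta(c)$, and to treat larger $\delta$ or mean error, for which the noise of Algorithm 1 is too heavy-tailed.

## 7 Appendix

### 7.1 Privacy and accuracy of Algorithm 1

**Proof of Proposition 5** For part 1, we have $LS(y)\le\lambda_j$. It therefore suffices to find $y'\in Y_{j+1}(z')$ with $\operatorname{dist}(y,y')\le1$.

- *Case $j<s$.* Take $y'=y\cap z'$, so that $|z'\setminus y'|\le j+1$. A set obtained from $y'$ by at most $2s-j-1$ deletions is obtained from $y$ by at most $2s-j$ deletions, so it has level 1.
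- *Case $j\ge s$.* Put $V=z\setminus y$ and $y'=z'\setminus V$, so that $|z'\setminus y'|\le s$. If $|V'|\le s$, then $y'\setminus V'$ is within distance 1 of $y\setminus V'$. Since $f$ is well-ordered, its level is at most $2+j-s$.

For part 2, the set $y\cap y'$ is reached from each of $y$ and $y'$ by at most $\min(j,s)\le s$ deletions. Every set on these two paths has local sensitivity at most $\lambda_j$. ■

**Proof of Lemma 6** Fix $z\sim z'$ and an output $v$. For $t\in[0,1]$, let $a(t)$ interpolate linearly from $F(z)$ to $F(z')$, and let $b(t)$ interpolate geometrically from $S(z)/\epsilon$ to $S(z')/\epsilon$. Then $|b'/b|\le\epsilon$. Also $|a'|\le\min(S(z),S(z'))$, so $|a'/b|\le\epsilon$.

Put $u=(v-a)/b$ and $G=-\ln p$. The log-density of $a+bZ$ at $v$ is $-\ln b-G(u)$. When $|u|\ne1$, its derivative in $t$ is
$$(uG'(u)-1)\frac{b'}b+G'(u)\frac{a'}b.$$
For $|u|<1$ we have $G'(u)=0$. For $|u|>1$ we have
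$$|uG'(u)-1|+|G'(u)|=\frac{|u|-1}{|u|+1}+\frac2{|u|+1}=1.$$
In both cases the derivative is at most $\epsilon$ in absolute value.

The function $u(t)$ is analytic. Hence either $|u|=1$ at only finitely many points, or $u$ is constant and the derivative is $-b'/b$. Integrating over $[0,1]$ bounds the ratio of the two densities by $e^\epsilon$. ■

**Proof of Theorem 4** For every $j\ge0$,
$$(1+\epsilon\min(j,s))\lambda_j\le Te^{\epsilon j}.\tag{3}$$
For $j\le s$ this follows from $\lambda_j=L_1\le T$. For $j>s$ it follows from $\lambda_j\le\widehat Se^{\epsilon(j-s)}$.

Since $z\in Y_{s+r-1}(z)$, we have $\mu(z)\le s+r-1$. By Proposition 5(1), $\mu$ changes by at most 1 between neighbors.

Fix $y_0\in Y_{\mu(z)}(z)$. By Proposition 5(2) and (3), every $y\in Y_j(z)$ satisfies
$$f(y)\ge f(y_0)-2Te^{\epsilon j}/\epsilon.\tag{4}$$
If the pair $(j,y)$ does at least as well as $(\mu(z),y_0)$ in step 3, then $4(e^{\epsilon j}-e^{\epsilon\mu(z)})\le2e^{\epsilon j}$. Hence
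$$e^{\epsilon j}\le2e^{\epsilon\mu(z)}.\tag{5}$$

*Running time.* By (5), the minimum is attained with $j\le s+r+1/\epsilon$. For each such $j$, computing $Y_j(z)$ requires only pairs $y'\subseteq y\subseteq z$ with $|z\setminus y'|\le2s$. There are $O(N^{2s})$ such pairs.

*Privacy.* Let $(j,y)$ attain the minimum at $z$, and let $z'\sim z$. By Proposition 5(1), (3), (5) and $e^\epsilon-1\le(e-1)\epsilon$,
$$\tilde f(z')-\tilde f(z)\le\lambda_j+\frac{4T}\epsilon(e^\epsilon-1)e^{\epsilon j}\le8Te^{\epsilon j}\le16Te^{\epsilon\mu(z)}.$$
Exchange $z$ and $z'$, and use $\mu(z')\le\mu(z)+1$ and $16e<44$. This gives $|\tilde f(z)-\tilde f(z')|\le44Te^{\epsilon\mu(z)}$. Lemma 6 now applies with $S=44Te^{\epsilon\mu}$.

*Accuracy.* If $x$ is $2s$-flat, then $x\in Y_0(x)$, so $\mu(x)=0$ and $\tilde f(x)\le f(x)$. By (4) with $y_0=x$, we also have $\tilde f(x)\ge f(x)-2T/\epsilon$. Since $\mathbb P(|Z|\le3)=2/3$, the error is at most $134T/\epsilon$. Finally, $(1+v)e^{-v}\le1.22\,e^{-v/2}$ for $v\ge0$, so $T/\epsilon\le1.22\,E(s/2)$. ■

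### 7.2 From formulas to test systems

Write $\odot$ for the coordinatewise product. We use the following theorem on reverse multiplication-friendly embeddings.

**Theorem 15 (Cascudo, Cramer, Xing and Yuan [5])** *There is an absolute constant $C_1$ such that, for infinitely many $\kappa$, there are $\kappa'\le C_1\kappa$ and $\mathbb F_2$-linear maps $\phi:\mathbb F_2^\kappa\to\mathbb F_{2^{\kappa'}}$ and $\psi:\mathbb F_{2^{\kappa'}}\to\mathbb F_2^\kappa$ with $\psi(\phi(u)\phi(u'))=u\odot u'$ for all $u,u'$.*

Taking $u'=u$ shows that $\phi$ is injective, so $\kappa'\ge\kappa$.

**Proof of Proposition 9** Put $q=2t-1$. Fix maps as in Theorem 15 with $2^{\kappa'}\ge k$, and distinct points $\xi_1,\dots,\xi_k$ of $\mathbb F=\mathbb F_{2^{\kappa'}}$. These choices do not depend on the formula. Let $m=\lceil2M/(t\kappa)\rceil$.

*Step 1: equations.* For each clause, introduce bits $\alpha_1,\alpha_2,\alpha_3$ indicating which of its literals are false, and an auxiliary bit $o$. Append $(\alpha_1,o)$ to a vector $u$ and $(\alpha_2,\alpha_3)$ to a vector $u'$. Require the two corresponding coordinates of a third vector $u''$ to equal $o$ and $0$. Require also that all occurrences of a variable be consistent.

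Pad the three vectors to length $tm\kappa$. We obtain a system $\Sigma$ of affine equations over $\mathbb F_2$. It has a solution with $u''=u\odot u'$ if and only if the formula is satisfiable.

*Step 2: any $q$ blocks suffice to verify a solution.* Applying $\phi$ and $\psi$ blockwise gives linear maps $\Phi:\mathbb F_2^{tm\kappa}\to(\mathbb F^m)^t$ and $\Psi:(\mathbb F^m)^t\to\mathbb F_2^{tm\kappa}$.

Consider triples $(P,P',P'')$ of polynomials with coefficients in $\mathbb F^m$ and degrees at most $t-1$, $t-1$ and $2t-2$. Call such a triple *admissible* if some solution $(u,u',u'')$ of $\Sigma$ satisfies
$$(P(\xi_i))_{i\le t}=\Phi(u),\qquad(P'(\xi_i))_{i\le t}=\Phi(u'),\qquad\Psi\big((P''(\xi_i))_{i\le t}\big)=u''.$$
All these conditions are affine over $\mathbb F_2$.

Let $I\subseteq[k]$ have size $q$. The evaluations $v_j=(P,P',P'')(\xi_j)$, $j\in I$, of admissible triples form an affine space over $\mathbb F_2$, possibly empty. In time polynomial in $M$, Gaussian elimination describes this space by a system
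$$\sum_{j\in I}\Gamma_{I,j}v_j=b_I$$
of $J=O(M)$ equations over $\mathbb F_2$.

Identify $[n]$ with $\mathbb F^m\times\mathbb F^m$. Then $\log_2n=2m\kappa'$, which lies between $M/t$ and $5C_1M/t$ for large $M$. We take $C_0=5C_1$. For $a=(a',a'')\in[n]$, put $v(a)=(a',a'',a'\odot a'')$. Consider the condition
$$\sum_{j\in I}\Gamma_{I,j}v(a_j)=b_I.\tag{6}$$

If the formula is satisfiable, take a solution of $\Sigma$ with $u''=u\odot u'$. Interpolate $P,P'$ from $\Phi(u),\Phi(u')$ and set $P''=P\odot P'$. This triple is admissible, so the choice $a_j=(P(\xi_j),P'(\xi_j))$ satisfies (6) for every $I$.

Conversely, suppose that (6) holds for one set $I$ and some $(a_j)_{j\in I}$. Then for some admissible triple, $P''-P\odot P'$ vanishes at $2t-1$ points. Its degree is at most $2t-2$, so it is zero. Hence $u''=\Psi(\Phi(u)\odot\Phi(u'))=u\odot u'$, and the formula is satisfiable.

*Step 3: hashing.* Let $\alpha=1/(k2^{k+1})$, and let $\mathbb G$ be a field of characteristic 2 with $n^\alpha\le|\mathbb G|<2n^\alpha$. For $\theta\in\mathbb G$ and $y\in\mathbb F_2^J$, put $\pi_\theta(y)=\sum_ly_l\theta^{l-1}$. This map is additive in $y$. A nonzero $y$ has $\pi_\theta(y)=0$ for fewer than $J$ values of $\theta$.

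There is one test for each $\theta\in\mathbb G$. To list its patterns, enumerate all families $(p_{I,j})_{|I|=q,\ j\in I}$ of elements of $\mathbb G$ such that $\sum_{j\in I}p_{I,j}=\pi_\theta(b_I)$ for every $I$. For each family, put
$$B_j=\{a\in[n]:\ \pi_\theta(\Gamma_{I,j}v(a))=p_{I,j}\text{ for every }I\ni j\},$$
and keep $(B_1,\dots,B_k)$ if all its sets are nonempty. Over all tests we enumerate at most $|\mathbb G|^{k2^k}=O(\sqrt n)$ families, so the construction takes time $O(n^2)$.

If the formula is satisfiable, take the $a_j$ from Step 2. For each $\theta$, the family $p_{I,j}=\pi_\theta(\Gamma_{I,j}v(a_j))$ gives a pattern containing them, so the system is satisfiable. In particular, if some test has no pattern, we may declare the formula unsatisfiable.

Suppose now that the formula is unsatisfiable. Put $\gamma'=\alpha/(2q)$, and let $X$ be a set of at most $n^{\gamma'}$ positions. There are at most $n^{\alpha/2}$ ways to choose positions $(j,a_j)_{j\in I}$ of $X$ in $q$ distinct blocks. For each choice, the difference $y$ between the two sides of (6) is nonzero. If these $q$ positions all belong to one pattern of $\theta$, then $\pi_\theta(y)=0$.

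At most $Jn^{\alpha/2}$ tests therefore have a pattern that $X$ meets in $q$ or more blocks. For large $M$ this is less than $|\mathbb G|/2$. ■

### 7.3 Properties of the hard query

**Proof of Lemma 10**

*Part 1.* Adding or removing a record adds or removes one item in the list of headers. For a fixed header, it affects at most one position, which becomes filled, becomes unfilled, or stays unfilled. It thus adds or removes at most one item in each list of defined readings. Every lead changes by at most 1, and hence so does $d$.

The leads of two distinct values in one list have sum at most 0. A value with positive lead for $w'$ has nonnegative lead for $w$. It must therefore equal any value with positive lead for $w$. Apply this first to the headers, and then to every pattern of a test that belongs to both majorities. The two supported pairs coincide.

To compute $d$, find the header with positive lead, and then the value with positive lead for each of its patterns, where these exist. Check the definition for each $D\le|w|$.

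*Part 2.* Let $x$ be the sharing, and let $X$ be the set of positions of the records with header $H$ in $w\triangle x$. Then $|X|\le R$. In more than half of the tests, each pattern has fewer than $q$ affected readings, so its original value has lead at least $k-2q$. The header $H$ has lead at least $kn-R\ge k$.

*Part 3.* Let $a_1,\dots,a_k$ satisfy the system, and choose in each test $\theta$ a pattern $B^\theta$ containing them. Add 1 to the $(\theta,B^\theta)$-entry at position $(j,a_j)$, for all $\theta$ and $j$. All readings of $(\theta,B^\theta)$ increase by 1, and the other readings are unchanged. This is a bijection from the sharings of $\sigma$ to those of $\sigma+1$, and it alters only the records at the positions $(j,a_j)$. ■

**Proof of Lemma 11**

*Part 1.* The terms of (2) are integers bounded above by $K+|z|$, so the maximum is attained. Each term changes by at most 1 between neighbors. If $d(z^\circ)<K$, the choice $w=z^\circ$ gives $\nu(z)\ge K-d(z^\circ)$.

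By Lemma 10(1), a term with $\tau_w(z)=0$ is at most $K-d(z^\circ)$. Thus $\nu(z)$ is the maximum of $(K-d(z^\circ))^+$ and the terms of (2) whose set $w$ is named in $z$. These can be computed in polynomial time.

*Part 2.* For the first statement, add a pointer with a new serial number naming a maximizing $w$. For the second, name a previously unnamed $w$ with $\operatorname{dist}(z^\circ,w)>K$.

*Part 3.* If $d(w)<K$, then $\operatorname{dist}(x,w)>R$. Moreover $\operatorname{dist}(z^\circ,x)+\tau_w(z)\le\operatorname{dist}(z,x)\le R-K$. By the triangle inequality, the term of $w$ in (2) is negative. ■

**Proof of Proposition 12** The function $\ell$ is nondecreasing, with increments at most 1. Let $z\sim z'$, with $\nu=\nu(z)\le\nu(z')$. We first show that $|f(z)-f(z')|\le L_{\ell(\nu)}$.

A plain record changes $f$ by $L_1$. The record $*$ changes $f$ by $L$ in the third row of the table, and by 0 elsewhere.

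A share record or a pointer leaves $\iota$ unchanged. By Lemma 10(1), it also leaves $\omega$ unchanged when both heights are below $K$. If the heights are equal, the difference is therefore 0, or possibly $L$ in the second row. If $\nu(z')=\nu+1$, the absolute difference is

- $L_{\nu+1}$ when $\nu<h$;
- $L\chi(z')$ when $\nu=h$;
- $L|\chi(z)-\iota(z)|$ when $\nu=h+1$;
- $L\omega(z)$ when $h+2\le\nu<K$;
- $L\iota(z)$ when $\nu=K$;
- $L_{h+\nu-K}$ when $\nu>K$.

Each of these is at most $L_{\ell(\nu)}$. Since $\ell$ is nondecreasing, $LS(z)\le L_{\ell(\nu(z))}$ for all $z$.

The bound is attained at every $z$, by the following changes. The pointers are provided by Lemma 11(2).

- If $\nu=0$, add a plain record.
- If $1\le\nu\le h$ or $\nu>K$, add a pointer that raises the height, with its color chosen so that $\chi=1$ afterwards.
- If $\nu=h+1$, add a red pointer that preserves the height.
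- If $h+2\le\nu\le K$, add or remove $*$.

Finally, any sharing with $k\ge K$ has height 0. The empty dataset has height $K$, and adding pointers to it gives arbitrarily large heights. The dataspace is connected, so every height occurs, and hence every level. ■

### 7.4 Proof of the lower bound

**Proof of Theorem 7** Take the query of Section 4.3. Part 1 follows from Lemmas 10 and 11 and Proposition 12. The profile and $K$ enter the computations only as constants, so the exponent $c_0$ is absolute.

For part 2, set
$$C=16C_0/\zeta+5,\qquad t=\lceil4C_0c/\zeta\rceil,\qquad k=K+2(2t-1)=h+g+4t.$$
Then $k\le h+1/\epsilon+Cc$. By the assumption on $\delta$,
$$e^{\epsilon k}\le e\cdot e^{\epsilon(h+Cc)}\qquad\text{and}\qquad e^{\epsilon k}\delta/\epsilon\le e/20.\tag{7}$$
Fix a power of two $Q\ge20e^{\epsilon k}$. Fix also a rational $\eta\in[\eta_0,1.1\eta_0]$, where
$$\eta_0=\frac{\widehat Se^{-\epsilon Cc}}{20\epsilon}=\frac{Le^{-\epsilon(h+Cc)}}{20\epsilon}.$$

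*The experiment.* Given a large formula, apply Proposition 9, and stop if it declares the formula unsatisfiable. Otherwise draw $\sigma$ uniformly from $\mathbb Z_Q$, and draw a uniform sharing $x$ of $\sigma$. To do so, first choose the pattern values of each test uniformly subject to their sum. Then choose the table entries uniformly subject to the readings.

The dataset has $kn$ records of $O(n^2)$ bits each. For large $M$ we have $n\le N(x)\le n^4$, and $x$ is generated in time $O(n^4)$. By Lemma 11(1) its height is 0, so $f(x)=gL\sigma/Q$.

Run $\mathcal A(x)$ up to its time bound. The experiment *succeeds* if $\mathcal A$ halts with an output within $\eta$ of $f(x)$.

*Satisfiable formulas.* Delete the $k$ records given by Lemma 10(3), obtaining $x^-$. Then $\mathcal A(x^-)$ is independent of $\sigma$. The possible values of $f(x)$ are spaced $gL/Q$ apart, so
$$\mathbb P\big(|\mathcal A(x^-)-f(x)|\le\eta\big)\le\frac{2\eta}{gL}+\frac1Q.$$
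Apply (1) to each pair $x,x^-$ and average. By (7) and $g\ge1/\epsilon$, the success probability is at most
$$e^{\epsilon k}\Big(\frac{2\eta}{gL}+\frac1Q+\frac\delta\epsilon\Big)\le\frac{2.2e+1+e}{20}<\frac12.$$

*Unsatisfiable formulas.* By Lemma 10(2), $d\ge K$ within distance $n^{\gamma'}$ of $x$. By Lemma 11(3) and Proposition 12, $x$ is $(n^{\gamma'}-K)$-flat. Put $\gamma=\gamma'/5$. For large $M$, the dataset $x$ is then $N(x)^\gamma$-flat.

Suppose that $\operatorname{err}_{\mathcal A}(x)\le\eta$ on all sufficiently large sharings arising from unsatisfiable formulas. For these formulas the success probability is at least $2/3-0.01>0.65$. A constant number of repetitions then decides 3-SAT with bounded error, in time
$$O(n^{4c})=O(2^{4cC_0M/t})=O(2^{\zeta M}).$$
This contradicts Hypothesis 3. Hence $\operatorname{err}_{\mathcal A}(x)>\eta_0$ on arbitrarily large flat sharings.

*The term $L_1$.* It remains to treat the case $E(Cc)=L_1/\epsilon>0$. Take one of these large flat sharings, and let $b=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Form $x_0\subset x_1\subset x_2$ by adding $0$, $b$ and $2b$ fixed plain records. Levels do not depend on plain records, so all three datasets are $(n^{\gamma'}-K)$-flat, and hence $N^\gamma$-flat for large $M$.

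The values $f(x_i)$ are spaced $bL_1$ apart. The intervals $W_i$ of radius $L_1/(20\epsilon)$ around them are therefore disjoint. Suppose that $\mathbb P(\mathcal A(x_i)\in W_i)\ge2/3$ for each $i$. Then (1) gives, for $i=0$ and $i=2$,
$$\mathbb P(\mathcal A(x_1)\in W_i)\ge\frac2{3e}-\frac1{20}>\frac16.$$
The three intervals would have total probability greater than 1 under $\mathcal A(x_1)$. So one of the three datasets has error greater than $L_1/(20\epsilon)$. ■
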